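# How Many Clients Does Federated ADMM Need? A Sharp Aggregation Threshold for FedVRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) converges on convex problems for every penalty parameter. Its federated extension FedVRA samples $m$ of $N$ clients per round and introduces a dual stepsize $a$ and an aggregation stepsize $d$. We ask which stepsizes preserve this property. The answer is governed by the sign of $m(a+2d)-Na$. In particular, federated ADMM ($a=d=1$) converges on all convex problems, smooth or not, for every penalty if $3m\ge N+2$, and it can diverge in mean square if $3m\le N$. When $m$ and $N/m$ are both large, the convergence region is the trapezoid $0<a<2$, $a/2<md/N<2$. Outside its closure the algorithm can fail with probability one. The result does not follow from monotone operator theory, since for min-max problems the threshold of federated ADMM moves from one third to two thirds. An extension to finitely many, time-varying local updates is also given.

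## I. Introduction

In federated learning (FL), a server and $N$ clients cooperate to solve
$$\min_x\ f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where only client $i$ can access $f_i$. ADMM is attractive for this task because, for convex costs, its convergence requires neither similar data nor a penalty $\gamma$ matched to the smoothness constant $L$ [2]. In FL, however, only a fraction $p=m/N$ of the clients takes part in each round.

Wang et al. [1] studied a federated ADMM in which absent clients are reset to the global model. They generalized it to FedVRA by adding the stepsizes $a$ and $d$, and argued that a larger $d$ reduces the bias of the global model and thus speeds up training. Their analysis covers non-convex costs but requires $\gamma\ge 13L/(2p)$. It does not say whether either algorithm retains ADMM's freedom in choosing $\gamma$.

Most of what is known concerns the single pair $(a,d)=(1,1/p)$, which is FedDyn [3]. For strongly convex smooth clients, FedDyn is a minibatch version of Point-SAGA and has an accelerated rate [4]–[6]. For merely convex smooth clients with a strongly convex average, the recent analysis in [7] assumes $\gamma\ge6L$. Randomized Douglas–Rachford methods converge for every penalty [8], [9], but they keep the stale variables of absent clients and are not instances of FedVRA. Instability of federated primal-dual methods at low participation has been observed experimentally under the name *dual drift* [10]. Table I summarizes the guarantees within the FedVRA family.

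**Table I.** Guarantees under client sampling.

| Analysis | Stepsizes $(a,d)$ | Local costs | Penalty |
|---|---|---|---|
| [1] | general, with limited local work | smooth | $\gamma\ge 13L/(2p)$ |
| [7] | $(1,1/p)$ | smooth convex, $f$ strongly convex | $\gamma\ge 6L$ |
| [5] | $(1,1/p)$ | smooth strongly convex | any |
| This paper | asymptotically exact region | closed convex | any |

### A. Contributions

We show that the aggregation stepsize decides whether FedVRA converges at all, and we locate its critical value at $d=a(1-p)/(2p)$.

- Theorem 1 proves convergence above this value, for all convex problems and all penalties. For federated ADMM it gives the required number of clients exactly when $N\not\equiv2\pmod 3$, and to within one otherwise.
- Theorem 2 constructs least-squares problems on which FedVRA diverges below this value. For large $m$, the divergence is almost sure arbitrarily close to the threshold, so it is not caused by rare sample paths.
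- Section IV treats finite local updates and monotone operators.

### B. Notations and assumptions

We write $|\cdot|$ for the Euclidean norm. For families $u=(u_1,\dots,u_N)$ of vectors, let $\bar u=\frac1N\sum_i u_i$, $\langle u,v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$ and $\|u\|^2=\langle u,u\rangle$. Throughout, $a,d>0$ and
$$A\triangleq pa,\qquad D\triangleq pd,\qquad T\triangleq A+D,\qquad \Delta\triangleq p(a+2d)-a .$$

**Assumption 1 (Convexity).** Each $f_i$ is closed, proper and convex on a Euclidean space. There is a KKT point, that is, a pair $(x^*,\lambda^*)$ with $\lambda_i^*\in\partial f_i(x^*)$ and $\bar\lambda^*=0$.

**Assumption 2 (Sampling).** The active sets $\mathcal A^r$ are independent, uniformly random subsets of $\{1,\dots,N\}$ of size $m<N$.

## II. Stepsize Region of FedVRA

### A. Algorithmic setting

With equal weights, common parameters and exactly solved local subproblems, round $r$ of FedVRA is
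$$\begin{aligned}
X_i^r&=\arg\min_z\ f_i(z)+\langle\lambda_i^r,x^r-z\rangle+\tfrac\gamma2|x^r-z|^2,\qquad u_i^r=x^r-X_i^r,\\
\lambda_i^{r+1}&=\lambda_i^r+a\gamma\,u_i^r\,\mathbf 1\{i\in\mathcal A^r\},\\
x^{r+1}&=x^r-\frac dN\sum_{i\in\mathcal A^r}u_i^r-\frac1\gamma\bar\lambda^{r+1}.
\end{aligned}\tag{2}$$
For inactive clients, $X_i^r$ is used only in the analysis. Federated ADMM is the case $a=d=1$.

We call $(a,d,m,N)$ **unconditionally convergent** if, for every problem satisfying Assumption 1, every $\gamma>0$ and every initial point, $(x^r,\lambda^r)$ is bounded in mean square and converges almost surely to a KKT point.

### B. Client sampling feeds an oscillation

The threshold can already be seen when one client alone constrains the model.

**Lemma 1.** *On $\mathbb R$, let $f_1$ be the indicator function of $\{0\}$, and let $f_i=0$ for $i>1$. Take $\gamma=1$ and $\lambda^0=0$. Then $W=x^2+x\bar\lambda+\frac{2N-D}{2A}\bar\lambda^2$ satisfies*
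$$\mathbb E[W^{r+1}\mid x^r,\lambda^r]=W^r+\frac1N\Big(-\Delta+\frac{D(A+2D)}{2m}\Big)(x^r)^2 .$$

Here $(x,\bar\lambda)$ oscillates slowly, and $W$ is its energy. In $-\Delta=a(1-p)-2pd$, the first term is the energy injected by the random arrivals of client 1. The second is the damping supplied by the aggregation step. We next show that this balance essentially governs all convex problems.

### C. Convergence analysis

Define the error $\mathcal E^r=|x^r-x^*|^2+\gamma^{-2}\|\lambda^r-\lambda^*\|^2$ and the KKT residual $\mathcal R^r=\|u^r\|^2+\gamma^{-2}|\bar\lambda^r|^2$. The following theorem is proved in Appendix A.

**Theorem 1.** *FedVRA is unconditionally convergent in each of the following cases.*

*(a) $a=d=1$ and $3m\ge N+2$.*

*(b) $a\le1$, $a\le d\le 1/p$, $15\le m\le N/2$ and $\Delta\ge15/m$.*

*(c) For some $\sigma\in(0,1)$, we have $a\le2-\sigma$, $a+\sigma\le p(a+2d)\le4-\sigma$, $m\ge m_0(\sigma)$ and $p\le p_0(\sigma)$. Here $m_0,p_0>0$ depend only on $\sigma$.*

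*In each case there is a constant $C=C(a,d,m,N)$ such that, for all $R\ge1$,*
$$\mathbb E[\mathcal E^R]\le C\mathcal E^0,\qquad \frac1R\sum_{r=0}^{R-1}\mathbb E[\mathcal R^r]\le\frac{C\mathcal E^0}{R}.\tag{3}$$

### D. Divergence analysis

Our counterexamples are least-squares problems on $\mathbb R^k$:
$$f_i(x)=\tfrac L2\langle w_i,x\rangle^2\quad(i\le k),\qquad f_i=0\quad(i>k),\tag{4}$$
where $w_1,\dots,w_k$ are linearly independent unit vectors. Thus $f$ is smooth and strongly convex. The following theorem is proved in Appendix B.

**Theorem 2.** *(a) If $a\ge2$ or $p(a+2d)\ge4$, there are a convex problem and an initial point for which no sample path converges to a KKT point.*

*(b) Let $a<2$ and $\Delta\le0$. Then, for problem (4) with $k=1$, $\mathbb E[|x^r|^2+|x^{r+1}|^2]$ grows exponentially.*

*(c) For each $\sigma\in(0,1)$ there is $m_1(\sigma)$ with the following property. If $a<2$, $\Delta\le-\sigma a$ and $m\ge m_1(\sigma)$, then for a problem (4) with $k<4/\sigma$, $|x^r|+|x^{r+1}|$ grows exponentially almost surely.*

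*Parts (b) and (c) hold for all sufficiently small $\gamma/L$, starting from $\lambda^0=0$ and any $x^0\ne0$. They also hold if client $i$ replaces the exact minimization by any number $Q_i^r\ge1$ of gradient steps of size $1/(L+\gamma)$, started at $x^r$.*

Combining the two theorems answers our question.

**Corollary 1.** *(i) If $3m\ne N+1$, federated ADMM is unconditionally convergent if and only if $m>N/3$.*

*(ii) Fix $a$ and $D=pd$, and let $m$ and $N/m$ be sufficiently large. FedVRA is unconditionally convergent if*
$$a<2\quad\text{and}\quad a/2<D<2 .$$
*If $a\ge2$, $D\ge2$ or $D<a/2$, it fails almost surely on some convex problem.*

**Remark 1 (On the choice of $a$ and $d$).** For the $N=100$ clients used in [1], federated ADMM needs exactly $m\ge34$. With $m=10$ and $a=1$, unconditional convergence fails for $d\le4.5$ and holds for $6\le d\le10$ (Appendix A-D). For $a=1$ and small $p$, the value $d=1/p$ recommended in [1] is about twice the critical one. The restriction $a<2$ concerns accurately solved subproblems, so it does not conflict with the larger values used in [1] together with short local runs.

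## III. Connections to Existing Algorithms

- **Stochastic primal-dual hybrid gradient.** For $a=1$, iteration (2) is the method of [11] applied to (1), with critical stepsizes and extrapolation parameter $pd$. The general convex theory in [11], [12] takes this parameter equal to one. Smaller values have been treated for the deterministic Chambolle–Pock method [13], [14]. Our results place the threshold under sampling at $(1-p)/2$ for problem (1), up to $O(1/m)$, when $p\le1/3$.
- **Biased variance reduction.** The parameter $d$ plays the role of the weight that interpolates between SAG and SAGA. Morin and Giselsson [15] showed that the admissible stepsizes in that family differ for gradients and for general operators. Proposition 1 below exhibits a similar distinction in the participation ratio.

## IV. Extension to Finite Local Updates and Min-Max Problems

As in [1], the clients may use heterogeneous, time-varying numbers of local steps. Both results of this section are proved in Appendix C.

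**Corollary 2.** *In any case of Theorem 1, there is $C=C(a,d,m,N)$ with the following property. Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and set $\theta=\min\{\mu/\gamma,\gamma/L\}$. Let each active client take any number*
$$Q_i^r\ge(1+L/\gamma)\log(C/\theta^2)$$
*of gradient steps of size $1/(L+\gamma)$ from $x^r$. Then $\mathbb E[\mathcal E^r]\le C(1-\theta/C)^r\mathcal E^0$.*

Choosing $\gamma=\sqrt{\mu L}$ therefore gives $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ rounds to reach accuracy $\varepsilon$.

For convex-concave games, one replaces $\partial f_i$ by a maximal monotone operator and the local minimization by its resolvent.

**Proposition 1.** *For maximal monotone operators, federated ADMM is unconditionally convergent if $m>2N/3$. If $m<2N/3$, its expected iterates can diverge on a bilinear game.*

Hence, between one third and two thirds, no argument based only on monotonicity can prove Theorem 1(a).

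## V. Conclusion

Under client sampling, FedVRA retains ADMM's freedom in the penalty only if the aggregation step damps the energy injected by the dual step. For federated ADMM this requires a third of the clients. We have not decided the single case $3m=N+1$, or the complete $(a,d)$ region for each finite $(m,N)$. Unequal weights, non-uniform sampling and stochastic gradients also remain open.

## Appendix A: Proof of Theorem 1

### A. Preliminary

Dividing $f_i$ and $\lambda_i$ by $\gamma$, we may take $\gamma=1$. Fix a KKT point. Replace $f_i$ by $f_i(x^*+\cdot)-f_i(x^*)-\langle\lambda_i^*,\cdot\rangle$, and shift the variables accordingly. This preserves (2). Now $x^*=0$, $\lambda^*=0$ and $f_i\ge f_i(0)=0$.

We drop the round index and mark the next round by $+$. Local optimality gives
$$g_i\triangleq\lambda_i+u_i\in\partial f_i(X_i),\qquad X_i=x-u_i.$$
With $\delta=\frac1m\sum_{i\in\mathcal A}u_i$, iteration (2) implies
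$$\bar\lambda^+=\bar\lambda+A\delta,\qquad x^+=x-\bar\lambda-T\delta.\tag{5}$$
Conditionally on the past, $\mathbb E\delta=\bar u$. The variance formula for sampling without replacement gives
$$\Xi\triangleq\mathbb E|\delta-\bar u|^2=s(\|u\|^2-|\bar u|^2),\qquad s=\frac{1-p}{p(N-1)}\le\frac1m.$$
Put $Z=|\bar\lambda|^2$ and $U=\mathbb E|\delta|^2=|\bar u|^2+\Xi\le\|u\|^2$.

For a parameter $\rho\in(0,1]$, introduce the moving averages
$$v^+=v+\rho(u-v),\qquad q^+=q+\rho(\delta-q).$$
Set $b=T-A/\rho$ and $y_i=x+(\bar\lambda+bq)/\rho-v_i$. By (5), the random vector $\delta$ cancels in the increment of $y_i$:
$$y_i^+-y_i=-\bar\lambda-bq-\rho(u_i-v_i)=\rho(X_i-y_i).\tag{6}$$

The *state* is $\zeta=(x,\lambda,v,q)$. For a function $P$ of the state, write $\mathcal D[P]=\mathbb E P(\zeta^+)-P(\zeta)$, where the expectation is over the current sample.

In Lemmas 2–4, $u$ is an arbitrary input. We write $\Phi\simeq\Psi$ if $\Phi+\mathcal D[P]=\Psi$ for some quadratic form $P$ and all $(\zeta,u)$. We write $\Phi\preceq\Psi$ if the same holds with $\le$. Both relations are transitive and are preserved by nonnegative linear combinations.

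### B. Overview of the proof

Lemma 2 evaluates the term controlled by monotonicity. It leaves a positive multiple of $Z$ when $A+2D<2$. Lemma 3 cancels this term using convexity along the moving average (6). Lemma 4 then produces a positive definite potential.

This is the dissipativity approach of [17], [18]. Comparing a point with a moving average of its past is the idea behind Zames–Falb multipliers [16].

### C. Technical lemmas and their proofs

**Lemma 2.** $\displaystyle 2\langle g,X\rangle\simeq\frac{2-A-2D}{A}Z+DU-(2-a)\|u\|^2 .$

*Proof.* Direct expansion gives
$$\begin{aligned}
\mathcal D[\|\lambda\|^2]&=2A\langle\lambda,u\rangle+aA\|u\|^2,\\
\mathcal D[|\bar\lambda|^2]&=2A\langle\bar\lambda,\bar u\rangle+A^2U,\\
\mathcal D[\langle x,\bar\lambda\rangle]&=A\langle x,\bar u\rangle-Z-(A+T)\langle\bar\lambda,\bar u\rangle-ATU,\\
\mathcal D[|x|^2]&=-2\langle x,\bar\lambda\rangle-2T\langle x,\bar u\rangle+Z+2T\langle\bar\lambda,\bar u\rangle+T^2U.
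\end{aligned}\tag{7}$$
In order, these identities yield
$$\langle\lambda,u\rangle\simeq-\tfrac a2\|u\|^2,\quad
\langle\bar\lambda,\bar u\rangle\simeq-\tfrac A2U,\quad
\langle x,\bar u\rangle\simeq\tfrac ZA+\tfrac D2U,\quad
2\langle x,\bar\lambda\rangle\simeq-\tfrac{A+2D}{A}Z.$$
Substitute them into $\langle g,X\rangle=\langle\bar\lambda+\bar u,x\rangle-\langle\lambda,u\rangle-\|u\|^2$. ∎

For a second parameter $\beta$, define
$$k_0=b\Big(\frac1A+\frac1\rho-\frac12\Big)-\beta-\frac12,\qquad
k_1=\Big(\beta+\frac12\Big)(1-\rho)+\frac{b\rho}{2A},$$
$$k_2=\Big(1-\frac\rho2\Big)\Big(\frac\rho A+1-\rho\Big),\qquad
K=k_1+\frac{\rho}{2-\rho}\,\frac{k_1k_2}{k_2-k_1}-\rho^2k_0 .$$

**Lemma 3.** *If $k_0\ge0$ and $k_2>k_1$, then*
$$\frac1A\langle g,y^+-y\rangle\preceq-\frac ZA+\|u\|^2-\beta U+K\Xi.$$

*Proof.* Let $e=u-v$ and $G=\mathbb E|\delta-q|^2$. By (6),
$$\langle g,y^+-y\rangle=-Z-\langle\bar\lambda,\bar u\rangle-b\langle\bar\lambda+\bar u,q\rangle-\rho\langle\lambda+u,e\rangle.\tag{8}$$
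We have
$$\begin{aligned}
\mathcal D[\|v\|^2]&=2\rho\langle u,e\rangle-\rho(2-\rho)\|e\|^2,\\
\mathcal D[\langle\lambda,v\rangle]&=\rho\langle\lambda,e\rangle+A\|u\|^2-A(1-\rho)\langle u,e\rangle,\\
\mathcal D[|q|^2]&=2\rho\langle q,\bar u-q\rangle+\rho^2G,\\
\mathcal D[|\bar\lambda-Aq/\rho|^2]&=2A\langle\bar\lambda-Aq/\rho,q\rangle+A^2|q|^2.
\end{aligned}$$
The first two identities give $-\rho\langle\lambda+u,e\rangle\simeq A\|u\|^2-Ak_2\|e\|^2$. The last two give
$$\langle\bar u,q\rangle\simeq|q|^2-\tfrac\rho2G,\qquad
U\simeq|q|^2+(1-\rho)G,\qquad
\langle\bar\lambda,q\rangle\simeq A\big(\tfrac1\rho-\tfrac12\big)|q|^2 .$$
Insert these in (8), using $-\frac1A\langle\bar\lambda,\bar u\rangle\simeq\frac12U=-\beta U+(\beta+\frac12)U$. This yields
$$\frac1A\langle g,y^+-y\rangle\simeq-\frac ZA+\|u\|^2-\beta U-k_0|q|^2+k_1G-k_2\|e\|^2.$$

Let $z=q-\bar v$, so that $G=\Xi+|\bar e-z|^2$. Using $\|e\|\ge|\bar e|$ and maximizing over $\bar e$, we get
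$$k_1G-k_2\|e\|^2\le k_1\Xi+\frac{k_1k_2}{k_2-k_1}|z|^2 .$$
Since $z^+=(1-\rho)z+\rho(\delta-\bar u)$, we have $|z|^2\simeq\frac\rho{2-\rho}\Xi$. Finally, $|q|^2\simeq\mathbb E|q^+|^2\ge\rho^2\Xi$. ∎

**Lemma 4.** *Suppose $k_0\ge0$ and $k_2>k_1$. Suppose also that some $\epsilon$, with $\nu=2-a-\epsilon$, satisfies*
$$0<\epsilon<\min\{\Delta,2-a\},\qquad D-\nu\beta<\epsilon,\qquad s(D-\nu\beta+\nu K)<\epsilon.\tag{9}$$
*Then there are $c>0$ and a positive definite quadratic form $P$ such that*
$$\mathcal D[P]+2\langle g,X\rangle+\frac\nu A\langle g,y^+-y\rangle\le-c\,\mathcal N,\qquad
\mathcal N\triangleq\|u\|^2+Z+\|v\|^2+|q|^2.\tag{10}$$
*Moreover, $P$ equals $|x|^2+\|\lambda\|^2/A$ plus inner products that each have a factor $\bar\lambda$, $v$, $\bar v$ or $q$. Its coefficients do not depend on the dimension.*

*Proof.* Add $\nu$ times Lemma 3 to Lemma 2. The right-hand side becomes
$$-\frac{\Delta-\epsilon}{A}Z-(\epsilon-D+\nu\beta)|\bar u|^2-\big(\epsilon-s(D-\nu\beta+\nu K)\big)\big(\|u\|^2-|\bar u|^2\big).$$
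By (9), this is at most a negative multiple of $Z+\|u\|^2$. Convexity of the squared norm gives
$$\mathcal D[\|v\|^2+|q|^2]\le\rho\,(2\|u\|^2-\|v\|^2-|q|^2).$$
Adding a small multiple of $\|v\|^2+|q|^2$ to $P$ proves (10). The stated form of $P$ follows by inspecting the identities used, since the first and last lines of (7) enter with coefficients $1/A$ and $1$.

For positivity, start from any state and apply the input $u=-\lambda$ in every round, so that $g=0$. By (7),
$$\mathbb E\|\lambda^r\|^2=(1-A(2-a))^r\|\lambda^0\|^2 .$$
Hence $\lambda^r,v^r,q^r\to0$ in mean square, and $x^r$ has a mean-square limit $x^\infty$. Summing (10) gives
$$P(\zeta^0)\ge\mathbb E|x^\infty|^2+c\,(\|\lambda^0\|^2+\|v^0\|^2+|q^0|^2).$$
This is positive unless $\lambda^0,v^0,q^0$ all vanish. In that case $P(\zeta^0)=|x^0|^2$. ∎

### D. Main proof of Theorem 1

**Convergence under the hypotheses of Lemma 4.** Let $F(y)=\frac1N\sum_if_i(y_i)\ge0$. Choose $q^0=0$ and $v_i^0=x^0+\bar\lambda^0/\rho$, so that $y^0=0$. By (6) and convexity, $F(y^r)$ stays finite and
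$$F(y^+)-F(y)\le\rho\,(F(X)-F(y)).$$
The subgradient inequality gives both $F(X)-F(y)\le\langle g,X-y\rangle$ and $0\le F(X)\le\langle g,X\rangle$. Therefore
$$F(y^+)-F(y)\le\langle g,y^+-y\rangle,\qquad
\tfrac1\rho\big(F(y^+)-F(y)\big)\le\langle g,X\rangle-F(y).$$
By (10), the potential $\mathcal V=P+(\nu/A+1/\rho)F(y)$ satisfies
$$\mathcal D[\mathcal V]\le-\langle g,X\rangle-F(y)-c\,\mathcal N.\tag{11}$$
Since $P$ is positive definite and $\mathcal V^0=O(\mathcal E^0)$, summing (11) proves (3).

Inequality (11) also shows that $\mathcal V^r$ is a nonnegative supermartingale. Thus, almost surely, $\mathcal V^r$ converges, the state is bounded, and $F(y^r)+\mathcal N^r\to0$. Subdifferentials have closed graphs, so every cluster point of $(x^r,\lambda^r)$ is a KKT point.

By the form of $P$, the quantity $|x^r-x^*|^2+\|\lambda^r-\lambda^*\|^2/A$ converges almost surely. As in [9], apply this to a countable dense set of KKT points and extend to all of them by continuity. Taking $(x^*,\lambda^*)$ to be a cluster point then shows that the whole sequence converges.

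It remains to verify the hypotheses of Lemma 4.

**Case (a).** Take $\rho=1$ and $\beta=p$. Then
$$k_0=\frac{1-p}2,\qquad k_1=\frac12<k_2=\frac1{2p},\qquad K=\frac p2+\frac1{2(1-p)}\ge p.$$
The assumptions force $N\ge3$ and $p\ge(N+2)/(3N)$. Hence
$$2(N-1)sK=1-p+\frac1p\le\frac{11}3-\frac2{3N}-\frac6{N+2}<4-\frac4N .$$
So $sK<2/N\le\min\{\Delta,1\}$. Choose $\epsilon\in(sK,2/N)$. Then $D-\nu\beta=\epsilon p<\epsilon$, and $s(\epsilon p+(1-\epsilon)K)\le sK<\epsilon$.

**Case (b).** Here $A\le1/2$ and $A\le D\le1$. Take $\rho=2A/T$ and, initially, $\beta=D$. Then
$$k_0=\frac T{2A}\Big(1+\frac D2\Big)-D-\frac12>0,\qquad k_1=\frac DT(1+D-A)<2,$$
$$k_2=\frac D{T^2}(2+D-A),\qquad k_2-k_1=\frac D{T^2}\big((1-A)^2+1-D^2\big)>0.$$
Moreover,
$$\frac{\rho k_1}{2-\rho}=A+\frac{A(1-2A)}{T}\le\frac12,\qquad
\frac{k_2}{k_2-k_1}\le\frac{3-A}{(1-A)^2}\le10.\tag{12}$$
Thus $K<7$. Take $\epsilon=14/m$, which is less than $\min\{\Delta,2-a\}$. Since $a\le1$,
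$$D-\nu\beta=(1-\nu)D\le\epsilon,\qquad s(D-\nu\beta+\nu K)\le(\epsilon+7\nu)/m<\epsilon.$$
Increasing $\beta$ slightly makes the first inequality strict and preserves all the other conditions.

For Remark 1, we have $A=0.1$, $0.6\le D\le1$, $s=1/11$ and $\Delta\ge0.3$. The two quantities in (12) are below $0.22$ and $3.6$, so $K<3$. The same argument applies with $\epsilon=0.29$.

**Case (c).** Take $\epsilon=\sigma/2$, $\beta=4/\sigma$ and $\rho=\Gamma A$, where $\Gamma=16/\sigma^2$. We have $\nu\ge\sigma/2$, $D\le2-\sigma/2$ and $T\ge\sigma/2$. Thus $\nu\beta>D$ and $b\ge\sigma/4$. As $p\to0$, uniformly in the admissible $a$ and $d$,
$$\rho\to0,\qquad k_0\to\infty,\qquad k_1=\beta+\Gamma D/2+o(1)\le\Gamma+o(1),\qquad k_2\to\Gamma+1.$$
Hence $k_2>k_1$ and $K\le\Gamma+1$ for small $p$. Condition (9) then holds once $m>4(\Gamma+1)/\sigma$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

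We again take $\gamma=1$.

### A. Proof of Lemma 1

Here $u_1=x$ and $u_i=0$ for $i>1$. Thus $\bar u=x/N$ and $U=x^2/(mN)$. By (7),
$$\mathcal D[x^2+x\bar\lambda]=-\Big(2-\frac DN\Big)x\bar\lambda-\frac{A+2D}{N}x^2+TDU,$$
$$\frac{2N-D}{2A}\,\mathcal D[\bar\lambda^2]=\Big(2-\frac DN\Big)x\bar\lambda+\Big(N-\frac D2\Big)AU.$$
Add these and use $NAU=ax^2/N$. ∎

### B. Proof of Theorem 2(a) and (b)

**Part (a).** If $a\ge2$, take all $f_i=0$ and $\lambda^0\ne0$. Each update multiplies $\lambda_i$ by $1-a$, so $\lambda^r$ does not tend to $0$, the only KKT multiplier.

If $A+2D\ge4$, let every $f_i$ be the indicator function of $\{0\}$. Then $\delta=x$, so (5) is deterministic and linear. Its characteristic polynomial takes the value $4-A-2D\le0$ at $-1$. It therefore has a real eigenvalue at most $-1$, and we start at a corresponding eigenvector.

**A reduction for parts (b) and (c).** On problem (4), the multipliers with $i>k$ remain zero. For $i\le k$, $\lambda_i$ remains parallel to $w_i$, and
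$$u_i=\frac{L\langle w_i,x\rangle w_i-\lambda_i}{L+1}.$$
One gradient step of size $1/(L+1)$ produces exactly this displacement, and later steps do not move. This proves the assertion about $Q_i^r$.

The iteration is thus a product of random matrices on $\mathbb R^{2k}$, drawn from a finite set that is continuous in $1/L$ at $0$. We work in the limit $u_i=\langle w_i,x\rangle w_i$ and prove strict drift inequalities on the unit sphere. By compactness, they persist for large finite $L$. By (5), the norm of the state is at most a constant times $|x^r|+|x^{r+1}|$, also for large finite $L$. It therefore suffices to prove that the state grows.

**Part (b).** The limiting system is the one in Lemma 1. The form $W$ is positive definite because $A+2D<4N$. When $\Delta\le0$, its expected gain over two rounds is a positive multiple of $(x^r)^2+\mathbb E[(x^{r+1})^2\mid x^r,\lambda^r]$. This is positive at every nonzero state. Hence $\mathbb E[W^{r+2}]\ge(1+c)\mathbb E[W^r]$ for some $c>0$. ∎

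### C. Proof of Theorem 2(c)

We expand the logarithm of the energy, as in the weak-disorder analysis of random matrix products [19]. Fluctuations lower its drift. We make this loss small by spreading the energy over $k$ clients.

**Step 1: the problem.** Let $k\in[2/\sigma,4/\sigma)$ be a power of two, and let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Choose rationally independent $\omega_1,\dots,\omega_k\in[1/2,2]$ with $\sum_j\omega_j^2=k$. Let $w_i$ be the rows of
$$B=H\,\mathrm{diag}(\omega_1,\dots,\omega_k).$$
They are linearly independent unit vectors.

Put $\tau=\sqrt{a/m}$, write $\lambda_i=\sqrt{am}\,l_iw_i$, and let $\Sigma=\mathrm{diag}(\mathbf 1\{i\in\mathcal A\})_{i\le k}$. The state $\xi=(x,l)$ evolves by
$$l^+=l+\tau\Sigma Bx,\qquad x^+=x-p\tau B^\top l-\frac Ta\tau^2B^\top\Sigma Bx.\tag{13}$$
Since $p$ and $T/a$ lie in $[0,1]$ and $a<2$, all implicit constants below depend only on $\sigma$.

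**Step 2: one round.** Let $|\xi|=1$ and $J(x,l)=(-B^\top l,Bx)$. Since $\Pr(\Sigma\ne0)\le kp$, (13) gives
$$\mathbb E[\xi^+-\xi]=p\tau J\xi+O(p\tau^2),\qquad \mathbb E|\xi^+-\xi|^j=O(p\tau^j)\quad(j=2,3).\tag{14}$$
Furthermore,
$$|\xi^+|^2-1=2\tau\langle l,(\Sigma-pI)Bx\rangle+\tau^2\Big[\Big(1-\frac{2T}a\Big)|\Sigma Bx|^2+p^2|B^\top l|^2\Big]+O(\tau^3\mathbf 1\{\Sigma\ne0\}).$$
The diagonal entries of $\Sigma$ have variance $p(1-p)$ and pairwise covariance $-p(1-p)/(N-1)$. Expanding the logarithm to second order yields
$$\mathbb E\log|\xi^+|^2=p\tau^2\big(\psi(\xi)+O(m^{-1/2})\big),\tag{15}$$
where
$$\psi(\xi)=\Big(1-\frac{2T}a\Big)|Bx|^2+p|B^\top l|^2-2(1-p)\sum_i l_i^2(Bx)_i^2 .$$

**Step 3: averaging.** Write $x_j=\alpha_j\cos\phi_j$ and $(H^\top l)_j=\alpha_j\sin\phi_j$, with $\sum_j\alpha_j^2=1$. The flow $e^{tJ}$ fixes the amplitudes $\alpha_j$ and rotates $\phi_j$ at speed $\omega_j$.

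Average over independent uniform phases. Both $|Bx|^2$ and $|B^\top l|^2$ have average $M=\frac12\sum_j\omega_j^2\alpha_j^2\ge\frac18$. The average of $\sin\phi_j\sin\phi_{j'}\cos\phi_n\cos\phi_{n'}$ vanishes unless $j=j'$ and $n=n'$, and it is then at most $1/4$. Since $H_{ij}^2=1/k$, each $l_i^2(Bx)_i^2$ has average at most $M/(2k^2)$.

Finally, $1-2T/a+p=-\Delta/a\ge\sigma$. So the phase average of $\psi$ is at least $(\sigma-1/k)M\ge\sigma/16$.

The function $\psi$ is a trigonometric polynomial in the phases, of degree at most four and with bounded coefficients. Rational independence therefore gives $t_0=t_0(\sigma)$ such that
$$\tilde\psi(\xi)\triangleq\frac1{t_0}\int_0^{t_0}\psi(e^{tJ}\xi)\,dt\ge\frac\sigma{32}\qquad\text{for all }|\xi|=1.$$

**Step 4: a function with positive drift.** Define the smooth, scale-invariant function
$$\chi(\xi)=\int_0^{t_0}(1-t/t_0)\,\psi(e^{tJ}\xi/|\xi|)\,dt .$$
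Integration by parts shows that $\langle\nabla\chi(\xi),J\xi\rangle=\tilde\psi(\xi)-\psi(\xi)$ on the unit sphere. By (14) and (15), $Y(\xi)=\log|\xi|^2+\tau\chi(\xi)$ satisfies
$$\mathbb EY(\xi^+)-Y(\xi)=p\tau^2\big(\tilde\psi(\xi)+O(m^{-1/2})\big)\ge p\tau^2\sigma/64$$
once $m\ge m_1(\sigma)$. By scaling, the lower bound holds at every nonzero state.

The transition matrices are close to the identity, so $Y(\xi^r)$ has bounded increments. The strong law for bounded martingale differences gives $\liminf_r Y(\xi^r)/r>0$ almost surely. Since $\chi$ is bounded, $|\xi^r|$ grows exponentially. ∎

## Appendix C: Proofs of Corollary 2 and Proposition 1

**Proof of Corollary 2.** Use the normalization of Appendix A. All constants depend only on $(a,d,m,N)$. Strong convexity and cocoercivity give $\langle g,X\rangle\ge\frac\theta2(\|g\|^2+\|X\|^2)$. Since $\lambda=g-u$, $x=X_i+u_i$ and $\theta\le1$, inequality (11) gives, for an exact round,
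$$\mathcal D[\mathcal V]\le-c_1\theta\,(|\zeta|^2+F(y)).$$

Each local gradient step contracts the distance to $X_i$ by the factor $L/(L+\gamma)$. The local error is therefore at most $(\theta^2/C)|u_i|$. Nonexpansiveness of the proximal map gives $\|u\|=O(|\zeta|)$, and hence $|\zeta^+|=O(|\zeta|)$.

Update the auxiliary variables $v,q$ with the exact $u$. The actual next state then differs from the exact one by $O(\theta^2|\zeta|/C)$. The gradient of $\mathcal V$ vanishes at $0$ and is $O(1/\theta)$-Lipschitz, so this error changes $\mathcal V$ by $O(\theta|\zeta|^2/C)$.

For large $C$, half of the decrease remains. As $\mathcal V$ is comparable to $|\zeta|^2+F(y)$, we obtain $\mathbb E[\mathcal V^{r+1}]\le(1-c_2\theta)\mathbb E[\mathcal V^r]$. ∎

**Proof of Proposition 1.** If $p>2/3$, Lemma 2 gives
$$2\langle g,X\rangle\preceq-\frac{3p-2}{p}Z-(1-p)\|u\|^2 .$$
The proof of Lemma 4 then gives (10) with $\nu=0$ and $P$ positive definite. Monotonicity gives $\langle g,X\rangle\ge0$, so the convergence argument applies with $\mathcal V=P$.

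For the converse, give every client the operator $x\mapsto\mathrm i\kappa x$ on $\mathbb C\cong\mathbb R^2$, which comes from a bilinear game. Then $u_i=h(x+\lambda_i)-\lambda_i$, where $h=\mathrm i\kappa/(1+\mathrm i\kappa)$. By (5), the recursion for $\mathbb E(x,\bar\lambda)$ has eigenvalues $1+z$ with
$$z^2+(A+Dh)z+Ah=0.$$
For small $\kappa$, one root is $z=-h+\frac{D-1}{A}h^2+O(\kappa^3)$, and so
$$|1+z|^2=1+\frac{2-A-2D}{A}\kappa^2+O(\kappa^3).$$
This exceeds one for small $\kappa\ne0$ when $A=D=p<2/3$. ∎
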